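\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cp}{\mathrm{cp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\LARGE \bf Observability Robustness under Random Links:\\ a Sharp Threshold for Arbitrary Nominal Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding the fewest sensors whose removal makes a linear system unobservable is NP-hard. This paper studies the problem when the state matrix is an arbitrary real $n\times n$ matrix plus random links, each present with probability $p\le 1/2$. The links are either directed, or undirected and added to a symmetric matrix. Their weights are independent copies of any nonzero real random variable, for example the constant one. It is proven that the smoothed complexity has a sharp threshold at $p=(\ln n)/n$. If $p\le\alpha(\ln n)/n$ for a fixed $\alpha<1$, the problem with unit weights remains NP-hard under randomized reductions. If $p\ge\alpha(\ln n)/n$ for a fixed $\alpha>1$, then with probability at least $1-n^{1-\alpha+o(1)}$ the system is observable from each single state variable, and for rational data the problem is solvable in polynomial time for every output matrix. For directed links more holds with the same probability bound. Each of polynomially many sensors prescribed in advance observes the system alone, and for fixed $b$, any $b+1$ linearly independent ones do so despite unknown inputs at any $b$ state variables. No bound on the norm or rank of the nominal matrix and no moment condition on the weights is needed.
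\end{abstract}

\begin{IEEEkeywords}
Observability robustness, secure estimation, smoothed complexity, sparse random matrix, strong observability
\end{IEEEkeywords}

\section{Introduction}
An estimator that has to survive failed or compromised sensors needs redundancy. For a linear time-invariant (LTI) system the required amount is known: the state can be recovered despite $s$ attacked sensors exactly when the system stays observable after any $2s$ sensors are dropped \cite{FTD,CWH}. This led Zhang, Xia and Liu \cite{ZXL} to the \emph{minimal sensor removal observability problem (minSRO)}, which asks for the fewest sensors whose loss destroys observability. They also introduced the \emph{minimal state variable blocking observability problem (minSBO)}, in which state variables are hidden from the sensors instead. They proved both problems NP-hard (for the first, see also \cite{MMST}), and they solved the minSRO in polynomial time when the geometric multiplicities of the eigenvalues are bounded. As evidence that such a bound is typical, they pointed to random graphs.

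A plant, however, is neither a worst-case instance nor a random graph. It has a nominal model, which may be highly degenerate, and some accidental couplings on top of it. In the spirit of smoothed analysis \cite{ST}, we therefore ask: \emph{how many random links must be added to an arbitrary system before its observability robustness becomes easy to compute, and how large is the robustness then?}

Genericity arguments do not settle this question, since the nominal entries are fixed and all new links may have weight one. Random matrix theory gives partial answers. Dense symmetric random matrices have simple spectrum \cite{TV}. They are also controllable from each single node, and both facts survive the addition of a symmetric matrix of polynomially bounded norm \cite{NTV,OT1}. Dense random graphs are controllable from the all-ones input \cite{OT2}, and dense non-symmetric matrices are treated in \cite{LO}. For sparse symmetric matrices, Luh and Vu \cite{LV} proved simplicity of the spectrum when the link probability satisfies $p\ge n^{-1+\delta}$, and predicted a threshold of order $(\ln n)/n$. Lopatto and Luh \cite{LL} reached $p$ of order $(\ln n)^{7+\nu}/n$, where they also excluded zero entries in eigenvectors. They note that their method tolerates a nominal matrix of finite rank, but that an arbitrary one requires new ideas \cite[Remark 2.7]{LL}.

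This paper locates the threshold for arbitrary nominal matrices. Links are either directed, or undirected and added to a symmetric matrix, and $p\le 1/2$. We obtain three results. 1) For $p\le\alpha(\ln n)/n$ with $\alpha<1$ and unit weights, the minSRO remains NP-hard under randomized reductions (Theorem \ref{th-hard}). 2) For $p\ge\alpha(\ln n)/n$ with $\alpha>1$ and directed links, with high probability each of polynomially many prescribed sensors observes the system alone. The robustness is then as large as it can be. This extends to a bounded number of unknown inputs (Theorem \ref{th-dir}). 3) In the same range with undirected links, with high probability every dedicated sensor observes the system alone (Theorem \ref{th-undir}). In both models it follows that, above the threshold and for rational data, the minSRO is solved in polynomial time with high probability, whatever the sensors are (Corollary \ref{co-alg}).

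The closest earlier work is \cite{LL}. Its nets on the unit sphere give quantitative bounds, which we do not obtain, but they depend on the norm of the matrix. Our argument uses only ranks and exact linear relations. It builds on two known ideas: describing a vector by randomly sampled relations, due to Kahn, Koml\'os and Szemer\'edi \cite{KKS}, and eliminating coordinates one at a time by short relations, due to Ferber, Jain, Luh and Samotij \cite{FJLS}. What is added here is a way to remove the unknown eigenvalue without a net, and a comparison of relations with matrix rows that loses only a constant factor per coordinate at logarithmic degree.

Section II states the problems and Section III collects tools. Sections IV and V treat the two sides of the threshold. Section VI proves the structural result on which Section V rests, and Section VII concludes.

{\bf Notations:} We write $[n]=\{1,\dots,n\}$ and $S^c=[n]\setminus S$. For a matrix $M$, the submatrix with rows $S$ and columns $T$ is $M_{S,T}$, and $M_S$ consists of the rows $S$. The number of nonzero entries of a vector $v$ is $\|v\|_0$. For a random variable $Y$, put $\rho(Y)=\sup_y\PP(Y=y)$. In all proofs $n$ is sufficiently large.

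\section{Problem Formulations}
We study the system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+w(t),\qquad y(t)=Cx(t),\qquad A=A_0+\Delta .
\end{equation}
Here $A_0\in\RR^{n\times n}$ is deterministic, and the rows of $C\in\RR^{r\times n}$, all nonzero, are the sensors. A sensor is \emph{dedicated} if it has one nonzero entry. The unknown input $w(t)$ is supported on a set $E\subseteq[n]$. The triple $(A,E,C)$ is \emph{strongly observable} if $y\equiv0$ implies $x(0)=0$ for every such input. For $E=\emptyset$ this is observability of $(A,C)$.

The perturbation has zero diagonal and off-diagonal entries $\Delta_{ij}=\delta_{ij}\xi_{ij}$. Each $\delta_{ij}$ is Bernoulli with mean $p\le1/2$. Each $\xi_{ij}$ is a copy of a real random variable $\xi$ with $\PP(\xi=0)=0$, whose law may depend on $n$. We call $j$ a \emph{neighbor} of $i$ if $\delta_{ij}=1$. There are two models.
\begin{itemize}
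\item \emph{Directed:} all these variables are independent, and $A_0$ is arbitrary.
\item \emph{Undirected:} the variables with $i<j$ are independent, $\Delta$ is symmetric, and $A_0$ is an arbitrary symmetric matrix.
\end{itemize}

The minSRO of \cite{ZXL} is
\[
\min_{S\subseteq[r]}|S|\quad\text{s.t. }(A,C_{[r]\setminus S})\text{ is unobservable}. \tag{Problem 1}
\]
Its optimal value is denoted by $r_{\min}(A,C)$ and is at most $r$. Let $\hat V$ index the nonzero columns of $C$, and let $C^{S}$ be $C$ with all columns outside $S$ set to zero. The minSBO is
\[
\min_{S\subseteq\hat V}|S|\quad\text{s.t. }(A,C^{\hat V\setminus S})\text{ is unobservable}. \tag{Problem 2}
\]
In the smoothed setting an adversary chooses $(A_0,C)$, then $\Delta$ is drawn, and an algorithm receives $(A,C)$.

\section{Preliminaries}
\begin{lemma}[\cite{Hautus}]\label{le-pbh}
The triple $(A,E,C)$ is strongly observable if and only if there are no $\lambda\in\CC$ and $v\in\CC^n\setminus\{0\}$ such that $Cv=0$ and $(A-\lambda I)v$ vanishes outside $E$.
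\end{lemma}

The case $E=\emptyset$ is the PBH test. It gives
\begin{equation}\label{rmin}
r_{\min}(A,C)=\min\{\|Cv\|_0: v\text{ is an eigenvector of }A\}.
\end{equation}

\begin{lemma}[Kolmogorov--Rogozin \cite{Rogozin}, Kesten \cite{Kesten}]\label{le-kr}
There is an absolute constant $c_0$ such that independent, finitely supported real random variables $Y_1,\dots,Y_m$ satisfy the following.

(a) $\rho(Y_1+\dots+Y_m)\le c_0\big(\sum_i(1-\rho(Y_i))\big)^{-1/2}$.

(b) If the $Y_i$ have the same law and $\rho(Y_1)\le1/2$, then $\rho(Y_1+\dots+Y_m)\le c_0\,\rho(Y_1)/\sqrt m$.
\end{lemma}

Finitely many complex numbers generate a countable additive group, and some $\RR$-linear map $\CC\to\RR$ is injective on it. Hence Lemma \ref{le-kr} also holds for complex variables. For the same reason, vectors may be taken real in the Fourier arguments below.

We will use the following standard fact. \emph{If $N$ is symmetric, possibly complex, and its columns $J$ form a basis of its column space, then $N_{J,J}$ is invertible.} Indeed, the rows $J$ span all rows, so deleting the other rows does not lower the rank of the columns $J$.

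The next lemma replaces a net over the eigenvalue. A \emph{pencil} is a matrix $P(z)$ whose entries are affine in $z\in\CC$. Its \emph{normal rank} is $\max_z\rank P(z)$.

\begin{definition}
A set $D$ of rows of a pencil $P$ is \emph{dispensable at} $\lambda$ if deleting it changes neither the rank of $P(\lambda)$ nor the normal rank.
\end{definition}

\begin{lemma}\label{le-pencil}
Let $P$ be a pencil with at most $n$ columns.

(a) Suppose that after deleting a set $Q$ of rows, the kernel at $\lambda$ has dimension at most $m$. Then $Q$ has a subset of size at least $|Q|-2m$ that is dispensable at $\lambda$.

(b) Let $P_0$ be obtained by deleting the rows $D$, and let $\mathcal V$ be a set of vectors. There is a list of at most $n+1$ pairs $(z,u)\in\CC\times\mathcal V$, determined by $P_0$ and $\mathcal V$ alone, with the following property. If $D$ is dispensable at some $\lambda$ with $\mathcal V\cap\ker P(\lambda)\neq\emptyset$, then $P(z)u=0$ for some listed pair.
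\end{lemma}

{\bf Proof:} (a) After the deletion, both the rank at $\lambda$ and the normal rank are within $m$ of the number of columns. Each of them is restored by putting back at most $m$ rows.

(b) Let $g$ be the normal rank of $P_0$. A nonzero minor of order $g$ has degree at most $n$, so $\rank P_0(z)<g$ for at most $n$ values $z$. For each of them, list one pair $(z,u)$ with $u\in\mathcal V\cap\ker P_0(z)$, if there is one. Also list one pair with $\rank P_0(z)=g$ and $u\in\mathcal V\cap\ker P_0(z)$, if there is one.

Let $\lambda$ be as in the statement. If $\rank P_0(\lambda)<g$, some $(\lambda,u)$ is listed, and $\ker P_0(\lambda)=\ker P(\lambda)$. Otherwise the last pair $(z,u)$ exists. It satisfies $g=\rank P_0(z)\le\rank P(z)\le g$, so $\ker P_0(z)=\ker P(z)$. \done

\section{Computational Complexity below the Threshold}
A few random links already change the eigenvectors used in the reductions of \cite{ZXL,MMST}. Hardness nevertheless persists up to the threshold.

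\begin{theorem}\label{th-hard}
Fix $\alpha\in(0,1)$, and let $p=p(n)\le\alpha(\ln n)/n$ be rational and computable in time polynomial in $n$. Take either model, with $A_0=0$ and $\xi\equiv1$. Suppose that a polynomial-time algorithm returns $r_{\min}(A,C)$ with probability at least $3/4$ over $\Delta$, for every $n$ and every integer output matrix $C$ with at most $n^3$ rows. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

The states that drive no random link span a subspace of $\ker A$. Its position is unknown when $C$ is chosen, but its dimension is predictable, and the reduction uses only the dimension.

{\bf Proof of Theorem \ref{th-hard}:} Let $G$ be an integer $r_0\times h$ matrix of rank $h$, and let $d=\min_{u\ne0}\|Gu\|_0$. This number is the same over $\RR$ and $\CC$. Computing it is NP-hard, because $d\le r_0-h$ exactly when $G$ has a singular $h\times h$ submatrix \cite{Kh}. We may assume that $r_0$ is large and, after increasing $\alpha$, that $\alpha$ is rational.

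Step 1) \emph{Construction.} Put
\[
n=r_0^{\lceil 8/(1-\alpha)\rceil},\quad m=\lceil n^{(1+\alpha)/2}\rceil,\quad \mu=m(1-p)^{n-1},\quad \eta=\frac1{4h},\quad t=\Big\lceil\frac{(1+\eta)\mu}{h}\Big\rceil,\quad q=r_0t .
\]
Then $\mu\ge n^{(1-\alpha)/2}/2$ and $h\le n^{(1-\alpha)/8}$. Let $\Phi=(j^{\,i-1})$ be the $ht\times m$ Vandermonde matrix, and let $\Psi=(i^{\,j-1})$ be the $q\times t$ one. Any set of at most $ht$ columns of $\Phi$ is independent, and so are any $t$ rows of $\Psi$. The sensors are the nonzero rows of $(G\otimes\Psi)\Phi$, acting on the first $m$ states, together with $r_0q$ dedicated sensors on each other state. There are at most $nr_0q\le n^3$ of them, and $C$ is computable in polynomial time.

Step 2) \emph{A likely event.} Let $Z$ be the set of $j\in[m]$ for which column $j$ of $\Delta$ is zero. Call $j\in[m]$ \emph{exposed} if it is the only neighbor in $[m]$ of some $i>m$. Let $Y\supseteq Z$ be the set of unexposed $j\in[m]$. In both models $|Z|$ has mean $\mu$ and variance at most $\mu+2p\mu^2$. Moreover,
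\[
\PP(j\in Y)=\big(1-p(1-p)^{m-1}\big)^{n-m}\le(1-p)^{n-1}\exp(2mp+2mnp^2),
\]
so $|Y\setminus Z|$ has mean $O(\mu m(\ln n)^2/n)$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ both $\big||Z|-\mu\big|$ and $|Y\setminus Z|$ are at most $\eta\mu/2$. Since $(h-1)t\le(1-3\eta)\mu+h$ and $\mu\ge2h^2$, this gives
\begin{equation}\label{window}
ht-t<|Z|\le|Y|\le ht .
\end{equation}

Step 3) \emph{Recovering $d$.} Assume (\ref{window}), and let $v$ be an eigenvector of $A=\Delta$. If $v_i\ne0$ for some $i>m$, then $\|Cv\|_0\ge r_0q\ge dq$. Otherwise, the rows $i>m$ of the eigenvalue equation force $v_j=0$ for every exposed $j$. Thus $v$ is supported in $Y$, and its image under $\Phi$ is nonzero. View this image as an $h\times t$ matrix $X$. The sensor values are the entries of $GX\Psi^{\intercal}$. This matrix has at least $d$ nonzero rows, each with at least $q-t+1$ nonzero entries. Hence $\|Cv\|_0>(d-1)q$.

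Conversely, choose $u$ with $\|Gu\|_0=d$. The subspaces $u\otimes\RR^t$ and $\Phi(\RR^Z)$ of $\RR^{ht}$ have dimensions $t$ and $|Z|$, so by (\ref{window}) they share a nonzero vector. This yields $v\neq0$ supported in $Z$, with $Av=0$ and $\|Cv\|_0\le dq$.

By (\ref{rmin}), $d=\lceil r_{\min}(A,C)/q\rceil$. Drawing $\Delta$ and running the algorithm therefore computes $d$ with probability at least $3/4-o(1)$. \done

\section{Robustness and Algorithm above the Threshold}
\subsection{Main Results}
\begin{theorem}\label{th-dir}
Fix $\alpha>1$ and integers $a,b\ge0$. Take the directed model with $\alpha(\ln n)/n\le p\le1/2$, and let $C$ be a deterministic matrix with $r\le n^a$ nonzero rows. With probability at least $1-n^{1-\alpha+o(1)}$, the triple $(A,E,C_S)$ is strongly observable for all $E\subseteq[n]$ and $S\subseteq[r]$ such that
\[
|E|\le b\quad\text{and}\quad\rank C_S\ge|E|+1 .
\]
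In particular, each sensor alone makes the system observable, and $r_{\min}(A,C)=r$.
\end{theorem}

\begin{theorem}\label{th-undir}
Fix $\alpha>1$, and take the undirected model with $\alpha(\ln n)/n\le p\le1/2$. With probability at least $1-n^{1-\alpha+o(1)}$, no eigenvector of $A$ has a zero entry. In particular, $A$ has simple spectrum, and $r_{\min}(A,C)=r$ for every $C$ consisting of dedicated sensors.
\end{theorem}

In both theorems the term $o(1)$ is uniform in $A_0$, $C$, $p$ and the law of $\xi$. The exponent is optimal. For $A_0=0$ and $p=\alpha(\ln n)/n$, some column of $A$ other than the first is zero with probability $(1+o(1))n^{1-\alpha}$, and then a sensor on the first state misses an eigenvector.

\subsection{Proofs of Theorems \ref{th-dir} and \ref{th-undir}}
It suffices to prove uniform bounds for finitely supported $\xi$. To see this, draw a pool of $M$ independent copies of $\xi$, and pick each weight uniformly from the pool. Given the pool, the weights have a finitely supported law. With probability at least $1-n^4/M$ no member is picked twice, and conditioned on this the weights are independent copies of $\xi$. Now let $M\to\infty$. From here on $\xi$ has finite support, so $A$ takes finitely many values.

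Assume from now on that $\alpha(\ln n)/n\le p\le 1/2$ with $\alpha>1$. Fix $\theta\in(0,1/2)$ such that $\sigma\doteq(1-\theta)^3\alpha-1>0$. We will bound the failure probabilities by $O(n^{-\sigma})$, which suffices because $\theta$ can be arbitrarily small. Fix also integers $b\ge0$ and $\kappa\ge1$ and a number $\gamma\in(0,1/2)$, and put
\[
k=2\kappa,\qquad K=2k\lfloor\sqrt{\ln n}\rfloor .
\]
Implicit constants may depend on the fixed parameters, but not on $n$, $p$, $A_0$, $C$ or $\xi$.

\begin{definition}
For $u\in\CC^n$ and nonempty $S\subseteq[n]$, a \emph{sample from} $S$ is the variable $\xi u_j$, where $j$ is uniform in $S$ and independent of $\xi$. With independent samples $Y_1,\dots,Y_{2k}$ from $S$, the \emph{collision probability} is
\[
\cp_u(S)=\PP(Y_1+\dots+Y_k=Y_{k+1}+\dots+Y_{2k}).
\]
The vector $u$ is \emph{spread} if $\cp_u(U)\le n^{-\kappa}$ for some $U$ with $|U|\ge(1-\gamma)n$. A nonzero vector $v$ is a \emph{quasi-eigenvector} if $\|(A-\lambda I)v\|_0\le b$ for some $\lambda\in\CC$.
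\end{definition}

Being spread is a property of the vector and does not involve $A$. The following result is proved in Section VI.

\begin{proposition}\label{pr-spread}
In both models, with probability $1-O(n^{-\sigma})$ every quasi-eigenvector is spread.
\end{proposition}

Two lemmas connect collision probabilities with rows of $\Delta$. Write $\mathsf M[f]=\lim_{R\to\infty}\frac1{2R}\int_{-R}^Rf(s)\,ds$. A real random variable $Y$ with characteristic function $\varphi$ satisfies $\PP(Y=y)=\mathsf M[e^{-\mathrm{i}sy}\varphi(s)]$. Let $\varphi_S$ be the characteristic function of a sample from $S$.

\begin{lemma}\label{le-cp}
Let $S$ and $S'$ be nonempty. (a) If $S'\subseteq S$, then $\cp_u(S')\le(|S|/|S'|)^{2k}\cp_u(S)$. (b) If $S\cap S'=\emptyset$, then $\cp_u(S\cup S')\le\max\{\cp_u(S),\cp_u(S')\}$.
\end{lemma}

{\bf Proof:} For (a), restrict to the event that all $2k$ indices fall in $S'$. For (b), note that $\cp_u(S)=\mathsf M[|\varphi_S|^{2k}]$ is convex in $\varphi_S$, and that $\varphi_{S\cup S'}$ is a convex combination of $\varphi_S$ and $\varphi_{S'}$. \done

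\begin{lemma}\label{le-row}
Let $u\in\CC^n$, $i\notin W$ and $|W|\ge n^{0.9}$. Put $X=\sum_{j\in W}\Delta_{ij}u_j$, and let $\nu$ be the number of neighbors of $i$ in $W$. For every $y\in\CC$:

(a) $\PP(X=y,\ \nu\ge2k)\le2\,\cp_u(W)+\exp(-n^{0.3})$.

(b) If $u$ has no zero on $W$ and $p|W|\ge K$, then $\PP(X=y,\ \nu\ge K)\le O\big((\ln n)^{-1/4}\big)\cp_u(W)+\exp(-n^{0.3})$.
\end{lemma}

{\bf Proof:} Let $\rho_h$ be the largest atom of a sum of $h$ independent samples from $W$. We first show that for $1\le h\le K$,
\begin{equation}\label{rowbound}
\PP(X=y,\ \nu\ge h)\le2\rho_h+\exp(-n^{0.3}).
\end{equation}

Suppose $p\le n^{-1/2}$. Then $\PP(\nu>n^{0.6})\le\exp(-n^{0.3})$. Given $\nu\in[h,n^{0.6}]$, list the neighbors in random order, and condition on all but the last $h$ of them and on their weights. The law of the last $h$ neighbors has density at most $(|W|/(|W|-n^{0.6}))^h\le2$ with respect to independent uniform choices from $W$. This gives (\ref{rowbound}).

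Suppose $p>n^{-1/2}$, and put $\Lambda=p(1-p)|W|\ge n^{0.4}/2$. For $|z|\le1$ we have $|1-p+pz|^2\le1-2p(1-p)(1-\operatorname{Re}z)$. So the characteristic function of $X$ has modulus at most $\exp(-\Lambda(1-\operatorname{Re}\varphi_W))$. This bound is the characteristic function of $X'-X''$, where $X'$ and $X''$ are independent sums of $\mathrm{Poisson}(\Lambda/2)$ many samples. Applying $\mathsf M$ gives
\[
\PP(X=y)\le\PP(X'=X'')\le\rho_h+\PP(\mathrm{Poisson}(\Lambda/2)<h),
\]
and (\ref{rowbound}) follows again.

By Cauchy--Schwarz, $\rho_{2k}\le\cp_u(W)$, which proves (a). If $\cp_u(W)\le1/2$, apply Lemma \ref{le-kr}(b) to $\lfloor\sqrt{\ln n}\rfloor$ blocks of $2k$ samples. It gives $\rho_K=O((\ln n)^{-1/4})\cp_u(W)$, and hence (b). If $\cp_u(W)>1/2$, each summand of $X$ has largest atom $1-p$, so Lemma \ref{le-kr}(a) gives $\rho(X)\le c_0/\sqrt K\le2c_0\cp_u(W)/\sqrt K$. \done

We now choose $\gamma$. For $N$ binomial with parameters $m$ and $\pi$, Markov's inequality applied to $\theta^N$ gives
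\begin{equation}\label{tail}
\PP(N\le x)\le\theta^{-x}\exp(-(1-\theta)m\pi).
\end{equation}
Hence there is $\zeta=\zeta(\theta)>0$ such that, with probability at least $1-n^{-\sigma}$, every node has at least $\zeta np$ neighbors. Call a node with that many neighbors \emph{typical}.

Let $u$ be a fixed spread vector, with set $U$. A typical node $i$ has at least $2k$ neighbors in $U\setminus\{i\}$, or at least $\zeta np/2$ neighbors outside $U$. The second event has probability at most $(2e\gamma/\zeta)^{\zeta np/2}\le n^{-\kappa}$, once $\gamma$ is small enough in terms of $\zeta$ and $\kappa$. For the first event use Lemmas \ref{le-cp}(a) and \ref{le-row}(a). We obtain, for every $y$,
\begin{equation}\label{fresh}
\PP\big((\Delta u)_i=y,\ i\text{ is typical}\big)=O(n^{-\kappa}).
\end{equation}
At a cost of $O(n^{-\sigma})$, it remains to bound the probability that a theorem fails while all nodes are typical and all quasi-eigenvectors are spread.

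{\bf Proof of Theorem \ref{th-dir}:} It suffices to treat sets $S$ of exactly $|E|+1$ independent sensors. Let $P(z)$ consist of the rows of $C_S$ and the rows of $A-zI$ outside $E$. If strong observability fails, Lemma \ref{le-pbh} gives $\lambda$ and a quasi-eigenvector $v$ with $P(\lambda)v=0$.

The pencil has $n+1$ rows and $n$ columns. Hence $f(z)P(z)=0$ for a nonzero row vector $f$ of polynomials. Dividing by the greatest common divisor of its entries, we get $f(\lambda)\ne0$. The rows of $C_S$ are independent, so $f_i(\lambda)\neq0$ for some row $i$ of $A-zI$. Therefore $\{i\}$ is dispensable at $\lambda$.

Fix $(E,S,i)$ and apply Lemma \ref{le-pencil}(b), with $\mathcal V$ the set of spread vectors. The list is independent of row $i$. By (\ref{fresh}), the probability that $i$ is typical and its row annihilates a listed pair is $O(n^{1-\kappa})$. There are $O(n^{(a+1)(b+1)})$ triples $(E,S,i)$. Taking $\kappa\ge(a+1)(b+1)+1+\alpha$ finishes the proof. \done

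{\bf Proof of Theorem \ref{th-undir}:} Take $b=2$. As in \cite{TV}, we pass to principal submatrices. Suppose that $Av=\lambda v$, $v\ne0$ and $v_i=0$. Put $N=A-\lambda I$, and for $J\subseteq[n]$ let
\[
\mathcal K_J=\{u: u_J=0,\ (Nu)_{J^c}=0\}.
\]
This is an eigenspace of $A_{J^c,J^c}$, padded with zeros. We claim that for some $J$ with $|J|\le2$ and some $j\in J$, the space $\mathcal K_J$ is nonzero and row $j$ of $N$ annihilates it.

If $v$ spans $\mathcal K_{\{i\}}$, take $J=\{i\}$ and $j=i$. Otherwise choose $j$ with $v_j\ne0$, and take $J=\{i,j\}$. Since $\dim\mathcal K_{\{i\}}\ge2$, some nonzero vector in it vanishes at $j$, so $\mathcal K_J\ne\{0\}$. For $u\in\mathcal K_J$, symmetry gives $v_j(Nu)_j=v^{\intercal}Nu=u^{\intercal}Nv=0$. This proves the claim.

Fix $(J,j)$. For each eigenvalue of $A_{J^c,J^c}$ select one eigenvector, depending only on this submatrix, and pad it with zeros. These at most $n$ vectors are quasi-eigenvectors of $A$, and they are independent of row $j$. Apply (\ref{fresh}) to those that are spread and sum over $(J,j)$. The total is $O(n^{3-\kappa})$, so it suffices to take $\kappa\ge\alpha+3$. \done

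\subsection{Consequences for Problems 1 and 2}
\begin{corollary}\label{co-alg}
Take either model with $\alpha(\ln n)/n\le p\le1/2$ and $\alpha>1$, and let $A_0$ and the weights be rational. There is a deterministic algorithm, polynomial in the bit length of $(A,C)$, that either solves Problem 1 or reports failure. With probability at least $1-n^{1-\alpha+o(1)}$ it succeeds for every rational $C$, even one chosen after $\Delta$.
\end{corollary}

{\bf Proof:} Report failure unless the system is observable from the first state, which is a rank test. Theorems \ref{th-dir} and \ref{th-undir} bound the probability of failure. Otherwise all geometric multiplicities equal one. This is the simplest case of \cite[Algorithm 1]{ZXL}, and it can be carried out in rational arithmetic as follows.

Factor the characteristic polynomial over $\mathbb Q$ in polynomial time \cite{LLL}. For each irreducible factor $f$, compute a rational basis matrix $X_f$ of $\ker f(A)$. Over $\CC$ this kernel is spanned by one eigenvector for each root of $f$, and these vectors can be chosen Galois conjugate. A rational row thus annihilates one of them exactly when it annihilates $X_f$. By (\ref{rmin}), the smallest set of nonzero rows among the matrices $CX_f$ is optimal. \done

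Theorem \ref{th-hard} and Corollary \ref{co-alg} place the threshold for the smoothed complexity of Problem 1 at $p=(\ln n)/n$ in both models.

\begin{corollary}
Fix $\alpha>1$ and an integer $a\ge1$, and take the directed model with $\alpha(\ln n)/n\le p\le1/2$. Let $C$ be deterministic with at most $n^a$ rows, each having at most $a\log_2n$ nonzero entries. With probability at least $1-n^{1-\alpha+o(1)}$, the optimal value of Problem 2 is $|\hat V|$.
\end{corollary}

{\bf Proof:} At most $n^{2a}$ nonzero vectors arise by setting entries of a row of $C$ to zero. Apply Theorem \ref{th-dir} to all of them. Unless all of $\hat V$ is blocked, one of them remains as a sensor. \done

\begin{remark}
Simple spectrum alone does not make Problem 2 easy. Given a nonzero integer vector $x$, complete it to a basis with $n-1$ vectors whose entries are all $1$ except for a single $2$. Let $A$ have this eigenbasis with eigenvalues $1,\dots,n$, and let $C=[1,\dots,1]$. The optimal value is less than $n$ exactly when a nonempty set of entries of $x$ sums to zero, which is NP-complete to decide. Unless $\mathrm P=\mathrm{NP}$, this gives a negative answer, for numerical systems, to the question in \cite{ZXL} of whether bounded multiplicities make the minSBO tractable.
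\end{remark}

\section{Structure of Quasi-Eigenvectors}
This section proves Proposition \ref{pr-spread} for both models. We first show that quasi-eigenvectors have few zeros, and then that they satisfy few short linear relations.

\subsection{Zero Entries}
\begin{lemma}\label{le-basic}
Fix $\beta>0$. Each of the following holds with probability at least $1-e^{-n}$.

(a) $\dim\ker(A_{S,S}-\lambda I)\le\beta n$ for all $S\subseteq[n]$ and $\lambda\in\CC$.

(b) For every $Y\subseteq[n]$ with $|Y|\ge2$, fewer than $100n/(p|Y|)$ nodes have fewer than $p|Y|/8$ neighbors in $Y$.
\end{lemma}

{\bf Proof:} (a) Suppose that the kernel of $N=A_{S,S}-\lambda I$ has dimension greater than $h=\lfloor\beta n\rfloor$. Choose a largest invertible submatrix $N_{J_1,J_2}$, and sets $X\subseteq S\setminus J_1$ and $Y\subseteq S\setminus J_2$ of size $h$. In the undirected model take $J_1=J_2$ and $X=Y$. Then
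\[
N_{X,Y}=N_{X,J_2}N_{J_1,J_2}^{-1}N_{J_1,Y}.
\]
Some nonzero kernel vector vanishes on $X$, so $\lambda$ is an eigenvalue of $A_{S\setminus X,S\setminus X}$. Fix the five sets and condition on all entries outside $X\times Y$. At most $n$ values of $\lambda$ remain, and each prescribes the block $X\times Y$. This block contains at least $\binom h2$ independent entries with largest atom $1-p$. The failure probability is at most $2^{5n}n(1-p)^{\binom h2}\le e^{-n}$.

(b) Suppose that $X$ consists of at least $100n/(p|Y|)$ such nodes. The block $X\times Y$ contains at least $|X||Y|/4$ independent indicators $\delta_{ij}$. Their sum has mean at least $25n$, yet is below half its mean. By Chernoff's bound, the failure probability is at most $4^ne^{-25n/8}\le e^{-n}$. \done

The next lemma is an exact analogue of no-gaps delocalization \cite{RV}.

\begin{lemma}\label{le-zeros}
Fix $\beta>0$. With probability $1-O(n^{-\sigma})$, every quasi-eigenvector has at most $\beta n$ zero entries.
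\end{lemma}

{\bf Proof:} Consider a quasi-eigenvector $v$ with support $S$ of size $s<(1-\beta)n$. For fixed $S$, the rows $A_{i,S}$ with $i\notin S$ are independent in both models. All but at most $b$ of them annihilate $v_S$.

Step 1) \emph{Small supports.} Let $u\in\CC^S$ be fixed and have no zero entry. We claim that for $i\notin S$,
\[
\PP(A_{i,S}u\ne0)\ge\pi_s\doteq\begin{cases}(1-\theta)sp,&sp\le\theta,\\ \theta/4,&sp>\theta.\end{cases}
\]
Indeed, $\Delta_{i,S}u$ is nonzero with probability at least $sp(1-p)^{s-1}$, and it takes a given nonzero value with probability at most $sp$. This gives $\rho(\Delta_{i,S}u)\le1-\pi_s$ in the first case. For the second, condition on all but $\max\{1,\lfloor\theta/p\rfloor\}$ summands.

Now reveal the rows $i\notin S$ in order, while maintaining a subspace that starts as $\CC^S$. Call a row \emph{active} if it does not annihilate the current subspace. At an active row, either intersect the subspace with the kernel of the row, or skip the row. A \emph{rule} specifies which of the first $s+b-1$ active rows are skipped, at most $b$ in all. There are at most $(s+b)^b$ rules.

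If $v$ exists, consider the rule that skips exactly the rows not annihilating $v_S$. Under it the subspace always contains $v_S$, and at most $s+b-1$ rows are active. Under any fixed rule, as long as the subspace contains a vector without zero entries, the next row is active with conditional probability at least $\pi_s$. By comparison with a binomial variable and (\ref{tail}), a quasi-eigenvector with support $S$ exists with probability at most
\[
(s+b)^b\,\theta^{-(s+b)}\exp\big(-(1-\theta)\pi_s(n-s)\big).
\]
When $sp\le\theta$ we have $n-s\ge(1-\theta)n$. The sum over all such $S$ is thus at most $\sum_{s\ge1}(s+b)^b\theta^{-b}(n^{-\sigma}/\theta)^s=O(n^{-\sigma})$. When $sp>\theta$ and $s\le n/2$, the exponential factor is at most $e^{-\theta n/16}$. For a small constant $\gamma_0>0$, the sum over such $S$ with $s\le\gamma_0n$ is therefore at most $e^{-\theta n/32}$.

Step 2) \emph{Large supports.} Let $s>\gamma_0n$, and assume the conclusion of Lemma \ref{le-basic}(a) with $\beta/8$. Let $E$ be the support of $(A-\lambda I)v$, where $|E|\le b$. Consider the pencil $(A-zI)_{E^c,S}$. After its rows outside $S$ are deleted, the kernel at $\lambda$ has dimension at most $\beta n/8+b$. By Lemma \ref{le-pencil}(a), some $D\subseteq S^c\setminus E$ with $|D|\ge\beta n/2$ is dispensable at $\lambda$.

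Fix $(S,E,D)$ and apply Lemma \ref{le-pencil}(b) to the vectors in $\CC^S$ without zero entries. The list is independent of $A_{D,S}$. By Lemma \ref{le-kr}(a), each row of this block annihilates a given listed vector with probability at most $c_0/\sqrt{ps}=o(1)$. The total probability is at most $8^n(n+1)\,o(1)^{\beta n/2}\le e^{-n}$. \done

\subsection{Short Relations}
A vector that is not spread satisfies many short relations on some large set $T$. We compare the chance of guessing about $|T|$ independent relations with the chance that about $|T|$ rows of $A$ annihilate the vector. Rows have many more terms than the relations, so the second chance is much smaller. The comparison wastes $O(n/\ln n)$ coordinates at a polynomial cost each, which is only $e^{O(n)}$ in all.

{\bf Proof of Proposition \ref{pr-spread}:} Put
\[
\beta=\gamma/4,\qquad \ell=n/\ln n,\qquad L=\max\{32k,\,3200/\gamma\},\qquad s_0=\lceil n^{0.9}\rceil .
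\]
Call $A$ \emph{bad} if it satisfies the conclusions of Lemmas \ref{le-basic} and \ref{le-zeros} and has a quasi-eigenvector that is not spread. It suffices to show that $\PP(A\text{ is bad})\le e^{-n}$. For each bad $A$, fix such a vector $v$ and its $\lambda$. Let $N=A-\lambda I$, and let $E$ be the support of $Nv$.

Step 1) \emph{Localization.} We find sets $T$ and $Q$ of equal size $t\ge\gamma n/2$, with $Q=T$ in the undirected model, such that
\begin{equation}\label{local}
\begin{gathered}
v\text{ has no zero on }T,\qquad N_{Q^c,T^c}\text{ is invertible},\\
\cp_v(S)>n^{-\kappa}\text{ for every nonempty }S\subseteq T .
\end{gathered}
\end{equation}
An empty matrix counts as invertible.

Let $U$ be an inclusion-maximal set with $\cp_v(U)\le n^{-\kappa}$, or $U=\emptyset$ if there is none. As $v$ is not spread, $|U|<(1-\gamma)n$. By Lemma \ref{le-cp}(b), every nonempty subset of $U^c$ has collision probability above $n^{-\kappa}$. The set $T_1=\{i\notin U:v_i\ne0\}$ has at least $3\gamma n/4$ elements by Lemma \ref{le-zeros}. By the same lemma no eigenvector vanishes on $T_1$, so the columns $T_1^c$ of $N$ are independent.

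In the directed model, take $T=T_1$ and let $Q^c$ index a row basis of these columns. In the undirected model, $N_{T_1^c,T_1^c}$ has a kernel of dimension at most $\beta n$. Hence there is $J'\supseteq T_1^c$, with at most $\beta n$ further elements, such that $N_{J',T_1^c}$ has full column rank. Extend $T_1^c$ to a column basis $J$ of the symmetric matrix $N_{J',J'}$. Then $N_{J,J}$ is invertible, and we take $T=Q=J^c$. This proves (\ref{local}).

Define $a_1$ and $a_2$ by rounding the numbers
\[
\min\{\cp_v(S):S\subseteq T,\ |S|\ge L\ell\}\quad\text{and}\quad\min\{\cp_v(S):S\subseteq T,\ |S|\ge t/4\}
\]
down to integer powers of two. Both lie in $[n^{-\kappa}/2,1]$. Call $(T,a_1,a_2)$ the \emph{type} of $A$. There are $e^{O(n)}$ types. Fix one, and put $\Pi=a_1^{t/4}a_2^{3t/4}$.

Step 2) \emph{A random guess.} Independently of $A$, generate a subspace $\mathcal W\subseteq\CC^T$ as follows. Start with $S=T$. While $|S|>s_0$, draw independent uniform indices $j_1,\dots,j_{2k}\in S$ and independent copies $\xi_1,\dots,\xi_{2k}$ of $\xi$, and record the equation
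\begin{equation}\label{relation}
\xi_1x_{j_1}+\dots+\xi_kx_{j_k}=\xi_{k+1}x_{j_{k+1}}+\dots+\xi_{2k}x_{j_{2k}} .
\end{equation}
If some index was drawn exactly once, remove the smallest such index from $S$. Otherwise remove the smallest element of $S$. Let $\mathcal W$ be the solution space of the recorded equations. Draw also an independent uniform order $\prec$ on $[n]$.

Let $c_1=2\cdot10^{2k}$, and let $c_2$ be a large constant to be fixed in Step 3. We say that $(\mathcal W,\prec)$ \emph{fits} a realization $A$, bad or not, if there are $\lambda$, $v$ and subsets $E,D,B_1,B_2,R_1,R_2,R_3$ of $[n]$ with the following properties.
\begin{itemize}
\item[(F1)] $B_1$ and $B_2$ are disjoint nonempty subsets of $T$, with $|B_2|=\lceil t/10\rceil$. In the undirected model they lie in $D$.
\item[(F2)] $v$ has no zero on $T$, $\cp_v(B_1)\le c_1a_1$ and $\cp_v(B_2)\le c_1a_2$.
\item[(F3)] Let $P(z)$ consist of the equations of $\mathcal W$ and the rows of $A-zI$ outside $E$. Then $P(\lambda)v=0$, $D\cap E=\emptyset$, and the rows $D$ of $A-zI$ are dispensable in $P$ at $\lambda$.
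\item[(F4)] $R_1\subseteq D\setminus(B_1\cup B_2)$, $R_2\subseteq D\setminus(R_1\cup B_2)$ and $R_3\subseteq D\cap B_2$. Their sizes satisfy $|R_1|=\lceil t/4\rceil$, $|R_2|\ge t/2$ and $|R_1|+|R_2|+|R_3|\ge t-c_2\ell$.
\item[(F5)] Put $W_i=B_1$ for $i\in R_1$, $W_i=B_2$ for $i\in R_2$, and $W_i=\{j\in B_2:i\prec j\}$ for $i\in R_3$. Each $W_i$ has at least $n^{0.9}$ elements. Node $i$ has at least $2k$ neighbors in $W_i$, and at least $K$ if $i\in R_2$.
\end{itemize}

Step 3) \emph{For a bad $A$ of the fixed type, the guess fits with probability at least $e^{-O(n)}\Pi$.} Use $v,\lambda,E,Q$ from above. Call a round \emph{successful} if $v$ satisfies (\ref{relation}) and some index is drawn exactly once. The second condition fails with probability $O(|S|^{-k})=O(n^{-1.8\kappa})$. By (\ref{local}), a round is therefore successful with conditional probability at least $\cp_v(S)/2$.

At most $3t/4+1$ rounds have $|S|\ge t/4$, at most $t/4$ have $L\ell\le|S|<t/4$, and at most $L\ell$ remain. So all rounds are successful with probability at least
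\[
2^{-n}\,a_2^{3t/4+1}\,a_1^{t/4}\,n^{-\kappa L\ell}\ge e^{-O(n)}\Pi .
\]
Condition on such an outcome. Then $v_T\in\mathcal W$. Each equation involves a variable that occurs in no later one, so the equations are independent and $\dim\mathcal W=s_0$.

Since $N_{Q^c,T^c}$ is invertible, deleting the rows $Q\setminus E$ from $P$ leaves a kernel at $\lambda$ of dimension at most $s_0+b$. Lemma \ref{le-pencil}(a) gives a dispensable $D\subseteq Q\setminus E$ with $|D|\ge t-3s_0$. Thus (F3) holds.

Let $S_1$ and $S_2$ attain the two minima in Step 1. Put $T'=T\setminus(Q\setminus D)$, which equals $D$ in the undirected model, and note that $|T\setminus T'|\le3s_0=o(\ell)$. Choose $B_1\subseteq S_1\cap T'$ of size $\min\{|S_1\cap T'|,\lfloor t/8\rfloor\}$. Then choose $B_2\subseteq(S_2\cap T')\setminus B_1$ of size $\lceil t/10\rceil$. We have $|B_1|\ge L\ell/2$, $|B_1|\ge|S_1|/10$ and $|B_2|\ge|S_2|/10$. So (F1) holds, and Lemma \ref{le-cp}(a) gives (F2).

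Next, $p|B_1|\ge L/2$. By Lemma \ref{le-basic}(b), all but $200n/L\le t/8$ nodes have at least $L/16\ge2k$ neighbors in $B_1$. The set $D\setminus(B_1\cup B_2)$ has at least $3t/4$ elements, so it contains a suitable $R_1$. By the same lemma, all but $O(\ell)$ nodes have at least $\gamma(\ln n)/160\ge K$ neighbors in $B_2$. Let $R_2$ consist of all such nodes in $D\setminus(R_1\cup B_2)$. Then $|R_2|\ge t/2$.

None of these choices depends on $\prec$. Let $R_3$ consist of all nodes of $D\cap B_2$ that satisfy the requirements in (F5). If a node has $g$ neighbors in $B_2$, fewer than $2k$ of them follow it in $\prec$ with probability at most $2k/(g+1)$. Also, at most $s_0$ nodes of $B_2$ have fewer than $n^{0.9}$ successors in $B_2$. Hence the expected size of $(D\cap B_2)\setminus R_3$ is $O(\ell)$. For a large enough constant $c_2$, Markov's inequality gives (F4) and (F5) with probability at least $1/2$ over $\prec$.

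Step 4) \emph{A fixed guess fits the random matrix $A$ with probability at most $e^{O(n)}(\ln n)^{-t/8}\Pi$.} Fix the seven sets, at a cost of $2^{7n}$. We may assume that they satisfy the inclusions and size conditions in (F1)--(F5). Condition on all rows of $A$ outside $D$. Apply Lemma \ref{le-pencil}(b), with $\mathcal V$ the set of vectors satisfying (F2). The resulting list is now deterministic. If the guess fits with these sets, then some listed pair $(z,u)$ satisfies $((A-zI)u)_i=0$ for all $i\in R_1\cup R_2\cup R_3$, and the neighbor counts in (F5) hold.

Fix a listed pair. Reveal the rows in $R_1$, then those in $R_2$, and then those in $R_3$ in the order $\prec$. When row $i$ is reached, the entries $\Delta_{ij}$ with $j\in W_i$ have not been revealed. This is clear in the directed model. In the undirected model it holds because each $j\in W_i$ lies in $D$ and, by (F4), row $j$ has not been revealed.

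Reveal the other entries of row $i$ first. Its equation then prescribes the value of $\sum_{j\in W_i}\Delta_{ij}u_j$. By Lemma \ref{le-row} and (F2), the equation and the neighbor count both hold with conditional probability
\[
O(a_1)\ \text{ for }i\in R_1,\qquad O\big((\ln n)^{-1/4}a_2\big)\ \text{ for }i\in R_2,\qquad O(a_2)\ \text{ for }i\in R_3 .
\]
Here we used $p|B_2|\ge K$, and the term $\exp(-n^{0.3})$ is absorbed because $a_1,a_2\ge n^{-\kappa}/2$. By (F4), the product of these bounds is at most
\[
e^{O(n)}\,(\ln n)^{-t/8}\,a_1^{t/4}\,a_2^{3t/4-c_2\ell-1}\le e^{O(n)}(\ln n)^{-t/8}\,\Pi ,
\]
since $a_2^{-c_2\ell-1}\le(2n^\kappa)^{c_2\ell+1}=e^{O(n)}$. Summing over the list and the seven sets proves the claim.

Step 5) \emph{Comparison.} Compute the probability that the random guess fits the random matrix in the two possible orders. Steps 3 and 4 give
\[
\PP(A\text{ is bad of the fixed type})\cdot e^{-O(n)}\Pi\le e^{O(n)}(\ln n)^{-t/8}\Pi .
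\]
Cancel $\Pi$, use $t\ge\gamma n/2$, and sum over the types. This yields
\[
\PP(A\text{ is bad})\le e^{O(n)}(\ln n)^{-\gamma n/16}\le e^{-n}.
\]
The proposition follows. \done

\section{Conclusions}
The smoothed complexity of the minSRO changes at link probability $(\ln n)/n$. A constant factor below this value, the problem with unit weights is still NP-hard under randomized reductions. A constant factor above it and up to $p=1/2$, any nominal system (symmetric, if the links are undirected) becomes observable from each single state with high probability, and the problem is then easy for rational data. With directed links, each of polynomially many prescribed sensors suffices alone, so a majority vote recovers the state when fewer than half of them are attacked.

The results are asymptotic, and the proof needs very large $n$. They concern exact observability and give no lower bound on the observability Gramian. We have not determined the behavior at $\alpha=1$, whether an arbitrary prescribed sensor suffices in the undirected model, or the value of the minSBO for sensors that involve many states.

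\begin{thebibliography}{99}
\bibitem{ZXL} Y. Zhang, Y. Xia, and K. Liu, ``Observability robustness under sensor failures: a computational perspective,'' arXiv:1812.07745.
\bibitem{FTD} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Automat. Control}, vol. 59, 2014.
\bibitem{CWH} M. S. Chong, M. Wakaiki, and J. P. Hespanha, ``Observability of linear systems under adversarial attacks,'' in \emph{Proc. American Control Conference}, 2015.
\bibitem{MMST} Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada, ``On the computational complexity of the secure state-reconstruction problem,'' arXiv:2101.01827.
\bibitem{ST} D. A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol. 51, 2004.
\bibitem{TV} T. Tao and V. Vu, ``Random matrices have simple spectrum,'' \emph{Combinatorica}, vol. 37, 2017.
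\bibitem{NTV} H. Nguyen, T. Tao, and V. Vu, ``Random matrices: tail bounds for gaps between eigenvalues,'' \emph{Probab. Theory Related Fields}, vol. 167, 2017.
\bibitem{OT1} S. O'Rourke and B. Touri, ``Controllability of random systems: universality and minimal controllability,'' arXiv:1506.03125.
\bibitem{OT2} S. O'Rourke and B. Touri, ``On a conjecture of Godsil concerning controllable random graphs,'' \emph{SIAM J. Control Optim.}, vol. 54, 2016.
\bibitem{LO} K. Luh and S. O'Rourke, ``Eigenvectors and controllability of non-Hermitian random matrices and directed graphs,'' arXiv:2004.10543.
\bibitem{LV} K. Luh and V. Vu, ``Sparse random matrices have simple spectrum,'' arXiv:1802.03662.
\bibitem{LL} P. Lopatto and K. Luh, ``Tail bounds for gaps between eigenvalues of sparse random matrices,'' arXiv:1901.05948.
\bibitem{KKS} J. Kahn, J. Koml\'os, and E. Szemer\'edi, ``On the probability that a random $\pm1$-matrix is singular,'' \emph{J. Amer. Math. Soc.}, vol. 8, 1995.
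\bibitem{FJLS} A. Ferber, V. Jain, K. Luh, and W. Samotij, ``On the counting problem in inverse Littlewood--Offord theory,'' \emph{J. London Math. Soc.}, vol. 103, 2021.
\bibitem{Hautus} M. L. J. Hautus, ``Strong detectability and observers,'' \emph{Linear Algebra Appl.}, vol. 50, 1983.
\bibitem{Rogozin} B. A. Rogozin, ``An estimate for concentration functions,'' \emph{Theory Probab. Appl.}, vol. 6, 1961.
\bibitem{Kesten} H. Kesten, ``A sharper form of the Doeblin--L\'evy--Kolmogorov--Rogozin inequality for concentration functions,'' \emph{Math. Scand.}, vol. 25, 1969.
\bibitem{Kh} L. Khachiyan, ``On the complexity of approximating extremal determinants in matrices,'' \emph{J. Complexity}, vol. 11, 1995.
\bibitem{LLL} A. K. Lenstra, H. W. Lenstra, and L. Lov\'asz, ``Factoring polynomials with rational coefficients,'' \emph{Math. Ann.}, vol. 261, 1982.
\bibitem{RV} M. Rudelson and R. Vershynin, ``No-gaps delocalization for general random matrices,'' \emph{Geom. Funct. Anal.}, vol. 26, 2016.
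\end{thebibliography}
\end{document}
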